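# Root-n Estimation in Missing Data Models without Complete Observations: a Sharp Condition on the Size of the Observed Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $X$ has a density between $1/2$ and $2$ on the unit cube of $\mathbb R^k$, and that we see only a set $Y$ containing $X$, coarsened at random. Let $B_m=E\min(2^m,1/|Y|)$, where $|Y|$ is the volume of $Y$ and the expectation is for uniform $X$. We show that the minimax supremum-norm error for the distribution function is at least of order $n^{-1/2}\sum_{m\le\log n}(m^{2k-1}/B_m)^{1/2}$. For every distribution of $|Y|$ which gives mass to $[0,1/2]$, this order is attained by a known mechanism, depending on $n$, whose sets are stochastically at least as large. Convergence of the series is thus the exact condition on the sizes under which some mechanism permits uniform root-$n$ estimation. For sets of volume at least a fixed $\delta\le1/2$ the best rate is $(\log n)^{k+1/2}/\sqrt n$. For univariate randomly rounded data, under a monotonicity condition, the sieved NPMLE of van der Laan and Gill is efficient as a process whenever the series converges, although its influence functions do not form a Donsker class.

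## 1 Introduction.

Suppose we want to estimate the distribution function $F$ of a random vector $X$ in $\mathbb R^k$, and that in place of each of $n$ independent copies of $X$ we are shown a random set $Y$ containing it. The conditional law $G$ of $Y$ given $X$ is taken to be a *coarsening at random* (CAR; Heitjan and Rubin [10], Gill, van der Laan and Robins [7]): for all $x,x'$,

$$G(dy\mid x)=G(dy\mid x')\quad\text{on }\{y: x\in y,\ x'\in y\}.\tag{1}$$

Write $\pi_G(x)=P(Y=\{x\}\mid X=x)$. Van der Laan and Gill [11] study models in which

$$\pi_G(X)>0\ \text{ a.s.},\qquad F(Y)>0\ \text{ a.s. on }\{Y\ne\{X\}\}.\tag{2}$$

They prove that a sieved NPMLE is efficient in supremum norm if both quantities are bounded away from zero and certain empirical process conditions hold. They also remark that the root-$n$ rate is lost wherever $\pi_G$ vanishes.

Our aim is to determine how far the need for complete observations can be relaxed. Small sets can take their place, so the question is how often small sets must occur. We answer it for densities between $1/2$ and $2$ on the unit cube. Prescribe a distribution for the volume $|Y|$ which gives mass to $[0,1/2]$, and put $B_m=E\min(2^m,1/|Y|)$. Among all CAR mechanisms whose sets are stochastically at least this large, and all estimators, the smallest maximal supremum-norm risk is of exact order

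$$\frac1{\sqrt n}\sum_{m\le\log n}\Big(\frac{m^{2k-1}}{B_m}\Big)^{1/2}.\tag{3}$$

The lower bound assumes nothing about the shape of the sets. If the volumes are bounded below by $\delta\le1/2$, then (3) is of order $(\log n)^{k+1/2}/\sqrt n$. If $P(|Y|\le s)$ is of order $s(\log 1/s)^a$, then the root-$n$ rate can be reached precisely when $a>2k$.

For $k=1$ the estimator of [11] itself reaches the boundary. Let $X$ be recorded to a random finite number of binary digits, whose distribution satisfies a monotonicity condition. If the series converges, the sieved NPMLE is regular and converges weakly to the optimal Gaussian process. The remark in [11] therefore does not hold in general. It does mark the limit of the method used there: given the second half of (2), we show that the efficient influence functions cannot be a Donsker class unless the first half holds.

Convergence of the series is necessary for every mechanism, but sufficient only for well chosen ones. For $k\ge2$ the estimator attaining (3) is linear and uses $G$, and we make no claim about the NPMLE.

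Without complete observations, the classical results are slower rates for $F(t)$ under interval censoring and the root-$n$ rate for smooth functionals; see Groeneboom and Wellner [8] and Geskus and Groeneboom [6]. The work closest to (3) concerns privacy. The factorization norm of the orthants in a grid grows as the $k$-th power of the logarithm of the grid size (Matoušek, Nikolov and Talwar [13]). This norm governs private estimation of linear queries up to further logarithms (Edmonds, Nikolov and Ullman [5]). Liu, Chang and Hu [12] find sharp logarithmic factors for a univariate distribution function under local privacy. For private prefix sums in supremum norm, the exponent $3/2$ was recently shown to be sharp by Bairaktari, Dahl and Larsen [2]; see also Harrison and Leeman [9]. That result is the counterpart of (3) for $k=1$ and bounded $B_m$.

Our lemma 4.1 is in essence the tree recursion of [2] and [9]. We combine it with the orthogonal function method of Roth [15] and with a trace bound of the kind used by Barnes, Han and Özgür [3], applied at every resolution. The upper bound uses Haar expansions as in Cormode, Kulkarni and Srivastava [4], and random balanced partitions as in Acharya, Canonne and Tyagi [1]. To our knowledge the series criterion is new in every dimension, and so is the lower bound with exponent $k+1/2$ for $k\ge2$.

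In section 2 we bound the information carried by sets of a given size. Section 3 states the theorems and section 4 proves them, with two arguments deferred to appendices. Section 5 gives examples.

## 2 Size of the observed sets and information.

Let $\mathcal X=[0,1)^k$, let $\lambda$ be Lebesgue measure on $\mathcal X$, and write $|y|=\lambda(y)$. Let $\mathcal F$ be the set of distributions with a density $1/2\le f\le2$. A *mechanism* is a kernel $G$ satisfying (1) with $G(\{y:x\in y\}\mid x)=1$, on a measurable space of sets for which $\{(x,y):x\in y\}$ is measurable. The law of $Y$ is $P_F$ and its empirical measure is $P_n$. We write $\|\cdot\|$ for the norms of $L^2(\lambda)$ and $L^2(P_\lambda)$. Unless we say otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $k$.

Let $H$ be the distribution function of a random variable $S\in[0,1]$. Define $\mathcal G(H)$ as the set of mechanisms with
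$$P_\lambda(|Y|\le s)\le H(s)\quad\text{for all }s,$$
and put
$$B_m=E\min(2^m,1/S),\qquad \Sigma(L)=\sum_{m=1}^L\Big(\frac{m^{2k-1}}{B_m}\Big)^{1/2},\qquad a_i=\frac{2^{i(k+1/2)}}{\sqrt{B_{2^i}}}.$$
Here $1/0=\infty$, so complete observations are allowed if $H(0)>0$. The sequence $B_m$ is nondecreasing and $1\le B_m\le2^m$. Grouping terms in dyadic blocks, and using $a_{i+1}\le2^{k+1}a_i$, we get

$$\Sigma(L)\asymp\sum_{i\ge0:\,2^i\le L}a_i,\qquad \Sigma(2L)\lesssim\Sigma(L),\qquad 1\lesssim\Sigma(L)\le L^{k+1/2}.\tag{4}$$

The score operator is $A_Fh(Y)=E_F(h(X)\mid Y)$, and we abbreviate $A=A_\lambda$. Then $dP_F/dP_\lambda=Af$. On $\{|y|>0\}$, insert the factor $1=|y|^{-1}\int1\{x'\in y\}dx'$ in $G(dy\mid x)$ and use (1) to replace $G(dy\mid x)$ by $G(dy\mid x')$. This gives

$$G(dy\mid x)=1\{x\in y\}\,|y|^{-1}P_\lambda(dy)\quad\text{on }\{|y|>0\}.\tag{5}$$

So $Au(y)$ is the average of $u$ over $y$ whenever $|y|>0$.

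Divide $\mathcal X$ into $N$ cells $c$ of equal volume and put $p_c=A1_c(y)$. If $u$ is constant on the cells, then $Au(y)$ is the inner product of $u$ with $N\sum_cp_c1_c$. The squared norm of the latter function is
$$N\sum_cp_c^2\le N\max_cp_c\le\min(N,1/|y|).$$
Apply Bessel's inequality and integrate over $y$. We have proved the following lemma.

**Lemma 2.1** *Let $G\in\mathcal G(H)$. If $e_1,e_2,\dots$ are orthonormal in $L^2(\lambda)$ and constant on the cells of a partition of $\mathcal X$ into $2^m$ sets of equal volume, then $\sum_j\|Ae_j\|^2\le B_m$.*

## 3 Theorems.

### 3.1 Regular and efficient estimators.

An estimator $T_n(t)$, $t\in[0,1]^k$, is a jointly measurable function of $t$ and $Y_1,\dots,Y_n$. It may depend on $G$. For bounded $h$ with $\int h\,dF=0$, let $F_{n,h}$ have density $(1+h/\sqrt n)f$. We call $T_n$ *regular* at $F$ if, under each sequence $F_{n,h}$, the process $\sqrt n(T_n-F_{n,h})$ converges weakly in $\ell^\infty([0,1]^k)$ to one and the same tight limit $Z$.

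The efficient influence function $\tilde I(F,t)$, if it exists, is the element of the closure of the range of $A_F$ in $L^2(P_F)$ for which

$$E(\tilde I(F,t)(Y)\mid X)=1\{X\le t\}-F(t).\tag{6}$$

We call $T_n$ *efficient as a process* if $T_n(t)-F(t)=P_n\tilde I(F,t)+o_P(n^{-1/2})$ for each $t$, and $\sqrt n(T_n-F)$ converges weakly in $\ell^\infty([0,1]^k)$ to a tight limit. By Le Cam's third lemma such an estimator is regular, and its limit is the optimal one in the convolution theorem ([18], sections 3.10 and 3.11). Supremum-norm efficiency as defined in [11] requires in addition that the $\tilde I(F,t)$ form a Donsker class and that the remainder is uniformly small.

### 3.2 The lower bound and its attainment.

Put $\ell_n=\lceil\log_2n\rceil$.

**Theorem 3.1** *There are $c>0$ and $n_0$, depending only on $k$, such that the following holds for every $H$ and every $G\in\mathcal G(H)$.*

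1. *For $n\ge n_0$ and every estimator $T_n$,*
$$\sup_{F\in\mathcal F}P_F\big(\|T_n-F\|_\infty\ge c\,\Sigma(\ell_n)/\sqrt n\big)\ge c.$$
2. *If $T_n$ is regular at some $F\in\mathcal F$ with limit $Z$, then $P(\|Z\|_\infty\ge c\,\Sigma(\infty))\ge c$. In particular, if $\Sigma(\infty)=\infty$, no estimator is regular, or efficient as a process, at any $F\in\mathcal F$.*

**Theorem 3.2** *Assume $H(1/2)>0$. For each $n\ge2$ there are $G\in\mathcal G(H)$ and an estimator $T_n$ with*
$$\sup_{F\in\mathcal F}E_F\|T_n-F\|_\infty\le C\,\Sigma(\ell_n)/\sqrt n,$$
*where $C$ depends only on $k$ and $H(1/2)$. If $\Sigma(\infty)<\infty$, a single $G\in\mathcal G(H)$, not depending on $n$, admits estimators with maximal risk $O(n^{-1/2})$. In both cases $Y$ is a finite union of boxes of positive volume, so that $\pi_G\equiv0$.*

Define
$$R_n(H)=\inf_{G\in\mathcal G(H)}\ \inf_{T_n}\ \sup_{F\in\mathcal F}E_F\|T_n-F\|_\infty .$$
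If $H(1/2)>0$, the two theorems show that $R_n(H)$ is of exact order $\Sigma(\ell_n)/\sqrt n$. They also show that $\mathcal G(H)$ contains a mechanism with root-$n$ minimax risk if and only if $\Sigma(\infty)<\infty$.

### 3.3 Efficiency of the NPMLE without complete observations.

The sieved NPMLE $F_n$ of [11] is obtained as follows. Pick a point in each $Y_i$. Delete points, in any order, for as long as this can be done leaving at least one in every $Y_i$. Then maximize $\prod_iF(Y_i)$ over the distributions on the remaining points.

Let $k=1$, and let $J$ be a finite, unbounded, nonnegative integer variable independent of $X$. In the *rounding model*, $Y$ is the half-open dyadic interval of length $2^{-J}$ containing $X$. Put
$$\pi_m=P(J\ge m),\qquad b_m=2^m\pi_m,$$
and let $H$ be the distribution function of $2^{-J}$.

**Theorem 3.3** *In the rounding model, assume that $b_m$ is nondecreasing from some index on. Then $\Sigma(\infty)<\infty$ if and only if $\sum_mb_m^{-1/2}<\infty$. In that case the sieved NPMLE is efficient as a process at every $F\in\mathcal F$, however its support points are chosen. Otherwise no estimator is regular at any $F\in\mathcal F$, under this or any other mechanism in $\mathcal G(H)$.*

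The last theorem holds for every $k$. It shows that theorem 3.3 cannot be obtained by verifying a Donsker condition.

**Theorem 3.4** *Let $F\in\mathcal F$. Suppose that the second condition in (2) holds and that $\pi_G=0$ on a set of positive measure. If the functions $\tilde I(F,t)$ exist for all $t$, then their envelope over rational $t$ is not $P_F$-integrable, and they do not form a $P_F$-Donsker class.*

## 4 Proof of the theorems.

### 4.1 Outline.

For theorem 3.1 we bound the supremum norm of the error from below by a sum, over all scales, of contrasts between local maxima in the first coordinate (subsection 4.2). For each contrast we find a perturbation of $F$ which shifts it by a known amount and which, on average, carries little information (subsection 4.3). A single prior is nearly invariant under all these perturbations, so the resulting two-point bounds can be added (subsection 4.4).

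Theorems 3.2 and 3.3 are proved in subsections 4.5 and 4.6, and theorem 3.4 in appendix B. For the upper bounds we use the following inequality (van der Vaart [17], lemma 19.33). Let $\mathbb G_n=\sqrt n(P_n-P)$, and let $\mathcal C$ be a finite class of functions with $|g|\le b$ and $Pg^2\le\sigma^2$. Then

$$E\max_{g\in\mathcal C}|\mathbb G_ng|\lesssim\sigma\sqrt{\log(1+\#\mathcal C)}+\frac{b\log(1+\#\mathcal C)}{\sqrt n}.\tag{7}$$

### 4.2 A lower bound for the supremum norm.

Fix $L=2^{q+1}-1$ with $q\ge0$ an integer. In subsections 4.2–4.4, an interval of *level* $m$ is one of the form $I=[j4^{-m},(j+1)4^{-m})\subset[0,1)$. Its quarters, from left to right, are $I_1,\dots,I_4$. Define
$$u_{I,1}=1_{I_1}-1_{I_3},\qquad u_{I,2}=1_{I_2}-1_{I_4}.$$
These functions have mean zero and squared norm $|I|/2$. They are mutually orthogonal, since each is constant on every interval of higher level.

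Let $\mathcal A_m$ be the set of the $2\cdot4^m$ pairs $\alpha=(I,e)$ with $I$ of level $m$ and $e\in\{1,2\}$. Put $(\alpha^+,\alpha^-)=(I_2,I_4)$ if $e=1$, and $(\alpha^+,\alpha^-)=(I_3,I_1)$ if $e=2$. The primitive $U_\alpha(t)=\int_0^tu_\alpha$ satisfies

$$U_\alpha=|I|/4\ \text{ on }\alpha^+,\qquad U_\alpha=0\ \text{ on }\alpha^-.\tag{8}$$

For a function $w$ on $[0,1)$ and an interval $I$ of level at most $L$, let $M(I)$ be the maximum of $w$ over $I\cap4^{-L}\mathbb Z$. For $\alpha\in\mathcal A_m$ with $m<L$, define the contrast
$$\nabla_\alpha w=M(\alpha^+)-M(\alpha^-).$$
Now $M(I)$ is at least the mean of $\max\{M(I_2),M(I_4)\}$ and $\max\{M(I_1),M(I_3)\}$. Hence
$$M(I)\ge\frac14\sum_{j=1}^4M(I_j)+\frac14\big(|\nabla_{I,1}w|+|\nabla_{I,2}w|\big).$$
Average over the intervals of level $m$ and sum over $m<L$. The averages of $M$ telescope, and the two that remain differ by at most $2\|w\|_\infty$. Together with (8) this proves the following lemma.

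**Lemma 4.1** *We have*
$$\sum_{m=0}^{L-1}\frac1{\#\mathcal A_m}\sum_{\alpha\in\mathcal A_m}|\nabla_\alpha w|\le4\|w\|_\infty .$$
*Moreover, $\nabla_\alpha(w-\gamma U_\alpha)=\nabla_\alpha w-\gamma|I|/4$ for $\alpha=(I,e)$ and every real $\gamma$.*

### 4.3 Perturbations with little information.

Write $x=(x_1,x')$ and $t=(t_1,z)$, with $x',z\in[0,1)^{k-1}$. Let $\mathcal R_m$ be the set of boxes $R=R^2\times\dots\times R^k$ whose sides are intervals of level at most $m$. Put
$$v_R=\bigotimes_{l=2}^ku_{R^l,1},\qquad v_R^*=\bigotimes_{l=2}^ku_{R^l,2}.$$
Each of the two families is orthogonal, with squared norms $2^{1-k}|R|$. If $k=1$ there is a single $R$ and empty products equal $1$.

For $\alpha=(I,e)\in\mathcal A_m$ and $R\in\mathcal R_m$, let $\psi_{\alpha,R}=u_\alpha\otimes v_R$. These functions are orthogonal, also for different $m$, with mean zero and squared norm $2^{-k}|I||R|$. Let $e_{\alpha,R}$ be their normalizations. Our perturbations are

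$$g_{\alpha,z}=\sum_{R\in\mathcal R_m}\frac{v_R^*(z)}{|I||R|}\,\psi_{\alpha,R}.\tag{9}$$

We first find their effect on the section of the distribution function at $z$. By (8), $u_{I,2}U_{I,1}=(|I|/4)1_{I_2}$ for every interval $I$. Let $N_m(s)$ be the number of levels $j\in\{0,\dots,m\}$ at which $s$ lies in the second quarter of its interval. Then

$$\int_{[0,(t_1,z)]}g_{\alpha,z}\,d\lambda=\frac{U_\alpha(t_1)}{|I|}\,4^{1-k}\prod_{l=2}^kN_m(z_l).\tag{10}$$

For uniform $s$, the variable $N_m(s)/(m+1)$ lies in $[0,1]$ and has mean $1/4$. So it is at least $1/8$ with probability at least $1/8$.

Next we find their information. By orthogonality of the $v_R^*$,
$$\frac1{\#\mathcal A_m}\sum_{\alpha\in\mathcal A_m}\int\|Ag_{\alpha,z}\|^2dz=4^{-k}\sum_{\alpha\in\mathcal A_m}\sum_{R\in\mathcal R_m}\|Ae_{\alpha,R}\|^2 .$$
For $0\le i\le q$, let *block* $i$ consist of the $2^i$ levels $m$ with $2^i\le m+1<2^{i+1}$. These blocks partition $\{0,\dots,L-1\}$. The $e_{\alpha,R}$ belonging to block $i$ are constant on a partition into $2^{4k2^i}$ equal cubes. Put $d=\lceil\log_24k\rceil$. By lemma 2.1, the sum of the last display over the levels in block $i$ is at most $B_{2^{i+d}}$.

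Let $\nu_i$ be the law of the triple $(m,\alpha,z)$ when $m$ is uniform on block $i$, $\alpha$ is uniform on $\mathcal A_m$, and $z$ is independent and uniform. We have shown that $\|Ag_{\alpha,z}\|^2$ has $\nu_i$-mean at most $2^{-i}B_{2^{i+d}}$. Markov's inequality and $8^{1-k}-8^{-k}\ge8^{-k}$ now give the following lemma.

**Lemma 4.2** *Call a triple of block $i$ good if*
$$\prod_{l=2}^kN_m(z_l)\ge(2^i/8)^{k-1}\quad\text{and}\quad\|Ag_{\alpha,z}\|^2\le8^k2^{-i}B_{2^{i+d}}.$$
*The good triples have $\nu_i$-probability at least $8^{-k}$.*

### 4.4 Proof of theorem 3.1.

Fix $F_0\in\mathcal F$ with density $f_0$, and suppose that $\tau$ satisfies

$$4^{kL}\sqrt{L/n}\le\tau\le\frac1{4L^k}.\tag{11}$$

Let $\Theta$ be the cube of vectors $\theta=(\theta_{\alpha,R}:m<L,\ \alpha\in\mathcal A_m,\ R\in\mathcal R_m)$ with coordinates in $[-\tau,\tau]$. Let $F_\theta$ have density $f_\theta=f_0+\sum\theta_{\alpha,R}\psi_{\alpha,R}$. At any point at most $L^k$ of the $\psi_{\alpha,R}$ are nonzero, so $|f_\theta-f_0|\le1/4$ and $f_\theta\ge1/4$. Write $P_\theta$ for the law of the sample under $F_\theta$, and $\Pr$ for the joint law of $\theta$ and the sample when $\theta$ is uniform on $\Theta$. Define
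$$\varepsilon_i=\Big(\frac{2^i}{32\cdot8^k\,nB_{2^{i+d}}}\Big)^{1/2},\qquad \omega_i=\tfrac12\,4^{-k}(2^i/8)^{k-1}\varepsilon_i .$$

Fix a good triple of block $i$, and let $\eta$ be the coefficient vector of $\varepsilon_ig_{\alpha,z}$. For each choice of the levels of its sides, at most one $R$ has $v_R^*(z)\neq0$. Since $\varepsilon_i\le\sqrt{L/n}/16$, it follows from (9) and (11) that
$$\|\eta\|_1\le\varepsilon_i4^m(1+4+\dots+4^m)^{k-1}\le4^{kL}\varepsilon_i\le\tau/16 .$$
Thus $\Theta'=\Theta\cap(\Theta-\eta)$ has at least $31/32$ of the volume of $\Theta$.

Let $\theta\in\Theta'$. Because $Af_\theta\ge1/4$, the chi-square divergence of $P_{F_{\theta+\eta}}$ from $P_{F_\theta}$ is at most $4\varepsilon_i^2\|Ag_{\alpha,z}\|^2\le1/(8n)$. This also bounds the Kullback–Leibler divergence. By Pinsker's inequality, $P_\theta$ and $P_{\theta+\eta}$ are within $1/4$ in total variation.

Consider the contrast
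$$W(\theta)=\nabla_\alpha\big[(T_n-F_\theta)(\cdot,z)\big].$$
By (10) and the second part of lemma 4.1, for every value of the data,
$$W(\theta)-W(\theta+\eta)=\varepsilon_i4^{-k}\prod_{l=2}^kN_m(z_l)\ge2\omega_i .$$
So $|W(\theta)|$ and $|W(\theta+\eta)|$ cannot both be less than $\omega_i$, and therefore
$$P_\theta(|W(\theta)|\ge\omega_i)+P_{\theta+\eta}(|W(\theta+\eta)|\ge\omega_i)\ge3/4 .$$
Integrating over $\Theta'$ gives $\Pr(|W(\theta)|\ge\omega_i)\ge\frac12\cdot\frac34\cdot\frac{31}{32}\ge\frac14$.

Let $\xi_i\in[0,1]$ be the random $\nu_i$-measure of the set of triples for which $|W(\theta)|\ge\omega_i$. By lemma 4.2 and Fubini's theorem, $E\xi_i\ge2c_0$, where $c_0=8^{-k-1}$. Apply the first part of lemma 4.1 to each section and integrate over $z$:
$$4\|T_n-F_\theta\|_\infty\ge\sum_{i=0}^q2^i\omega_i\xi_i .$$
The right side is at most $\Lambda=\sum_{i\le q}2^i\omega_i$ and has mean at least $2c_0\Lambda$. Hence it is at least $c_0\Lambda$ with probability at least $c_0$. Finally, $2^i\omega_i\asymp a_{i+d}/\sqrt n$, and $a_0,\dots,a_d\asymp1$. So $\Lambda\gtrsim\Sigma(L)/\sqrt n$ by (4). We have proved the following lemma.

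**Lemma 4.3** *There is $c=c(k)>0$ such that, under (11), every estimator satisfies*
$$\Pr\big(\|T_n-F_\theta\|_\infty\ge c\,\Sigma(L)/\sqrt n\big)\ge c.$$

For part 1 of the theorem take $f_0=1$, so that every $F_\theta$ is in $\mathcal F$. Take the largest $L=2^{q+1}-1$ with $L\le(\log_2n)/(8k)$, and put $\tau=1/(4L^k)$. Since $4^{kL}\le n^{1/4}$, condition (11) holds for $n\ge n_0(k)$. By (4), $\Sigma(L)\gtrsim\Sigma(\ell_n)$.

For part 2 take $F_0=F$, fix $L$, and put $\tau=4^{kL}\sqrt{L/n}$. Then (11) holds for large $n$, and $\sqrt n\,\theta$ is uniform on a fixed cube. For each fixed value of $\sqrt n\,\theta$, the sequence $F_\theta$ is of the form $F_{n,h}$. Regularity, the portmanteau theorem and Fatou's lemma turn lemma 4.3 into $P(\|Z\|_\infty\ge c\,\Sigma(L))\ge c$. Now let $L\to\infty$. □

### 4.5 Proof of theorem 3.2.

In this subsection and in appendix A, constants may also depend on $H(1/2)$. Put $J=\lfloor\log_2(1/S)\rfloor\in\{0,1,\dots,\infty\}$, so that $2^{-J}\ge S$. We must decide at which resolution an observation of a given size is to be used. The following lemma, proved in appendix A, does this.

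**Lemma 4.4** *Let $0\le q\le\infty$ and suppose $\sum_{i\le q}a_i<\infty$. There is a finite random index $\iota\le q$, defined jointly with $J$, such that the numbers*
$$D_i=E\big[2^{\min(J,2^{i+1})}-1;\ \iota=i\big],\qquad\gamma_i=2^{i(k+1/2)}D_i^{-1/2}$$
*satisfy $\sum_{i\le q}\gamma_i\lesssim\sum_{i\le q}a_i$.*

Put $L=\lceil\frac34\log_2n\rceil$. For the first statement of the theorem, let $q\ge0$ be the least integer with $2^{q+3}\ge L$. For the second, take $q=\infty$.

**The mechanism.** For $r\in\{0,1,\dots\}^k$ write $|r|=\sum_lr_l$, and let $\mathcal D_r$ be the partition of $\mathcal X$ into $2^{|r|}$ boxes with sides $2^{-r_l}$. Let
$$Q_0=\{r:1\le|r|\le8\},\qquad Q_i=\{r:2^{i+2}<|r|\le2^{i+3}\}\quad(i\ge1),$$
so that $\#Q_i\lesssim2^{ik}$. Independently of $X$, draw $(J,\iota)$, and then draw $\rho$ uniformly from $Q_\iota$. Put
$$K=2^{\min(J,\,2^{\iota+1},\,|\rho|)}.$$
Divide the boxes of $\mathcal D_\rho$ uniformly at random into $K$ groups of equal size. Let $Y$ be the union of the group containing $X$.

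The partition is independent of $X$, so (1) holds. Also $|Y|=1/K\ge2^{-J}$, so $G\in\mathcal G(H)$. The definitions give $K\le2^{1+|\rho|/2}$ and, for $r\in Q_i$ with $i\le q$,

$$\beta_r:=E[K-1;\ \rho=r]\ge\frac{D_i}{3\,\#Q_i}\gtrsim2^{-ik}D_i .\tag{12}$$

The factor $3$ is needed only when $|r|=1$.

**Unbiased estimation.** Let $N=2^{|r|}$, and let $u$ have mean zero and be constant on the boxes of $\mathcal D_r$. Given $\rho=r$, $K$ and $X=x$, the set $Y$ consists of the box of $x$ and $N/K-1$ other boxes chosen at random. The conditional mean of $Au(Y)$ is therefore
$$\frac KN\Big(1-\frac{N/K-1}{N-1}\Big)u(x)=\frac{K-1}{N-1}\,u(x).$$
Thus $\zeta_r(u)=1\{\rho=r\}(N-1)Au(Y)/\beta_r$ satisfies $E(\zeta_r(u)\mid X)=u(X)$. Under $\lambda$, $X$ is uniform on $Y$ given $(Y,\rho)$, so
$$E_\lambda\zeta_r(u)^2=\frac{N-1}{\beta_r}E_\lambda[u(X)\zeta_r(u)]=\frac{N-1}{\beta_r}\|u\|^2 .$$
Consequently, for $F\in\mathcal F$,

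$$E_F\zeta_r(u)^2\le2N\|u\|^2/\beta_r,\qquad|\zeta_r(u)|\le NK\|u\|_{L^1}/\beta_r .\tag{13}$$

**The estimator.** Let $\mathsf E_j$ denote averaging over the dyadic intervals of length $2^{-j}$, with $\mathsf E_{-1}=0$. Put
$$\varphi_{r,t}=\bigotimes_{l=1}^k(\mathsf E_{r_l}-\mathsf E_{r_l-1})1_{[0,t_l]} .$$
The $l$-th factor is bounded by $1$ and vanishes outside an interval of length $2^{1-r_l}$. Hence $\|\varphi_{r,t}\|^2\le\|\varphi_{r,t}\|_{L^1}\le2^{k-|r|}$, and $\sum_r\varphi_{r,t}=1_{[0,t]}$ in $L^1$. For $r\ne0$, $\varphi_{r,t}$ has mean zero and is constant on the boxes of $\mathcal D_r$. Suppose for the moment that $\rho$ is observed along with $Y$, and define
$$T_n(t)=t_1\cdots t_k+P_n\sum_{1\le|r|\le L}\zeta_r(\varphi_{r,t}).$$
Its bias is at most $2\sum_{|r|>L}2^{k-|r|}\lesssim L^{k-1}2^{-L}\lesssim n^{-1/2}$.

Let $\zeta_{i,t}$ be the part of the sum with $r\in Q_i$. At most one of its terms is nonzero for any observation. So (12) and (13) give
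$$E_F\zeta_{i,t}^2\lesssim2^{2ik}/D_i,\qquad|\zeta_{i,t}|\lesssim n^{3/8}2^{ik}/D_i .$$
On each closed dyadic cube of side $2^{-2^{i+3}}$, $\zeta_{i,t}$ is affine in each coordinate of $t$. The supremum of $|\mathbb G_n\zeta_{i,t}|$ is therefore attained at a vertex, and the logarithm of the number of vertices is $\lesssim2^i$. By (7),
$$E_F\sup_t|\mathbb G_n\zeta_{i,t}|\lesssim\gamma_i+n^{-1/8}2^{i(k+1)}/D_i\le\gamma_i+n^{-1/8}\gamma_i^2 .$$
With $\gamma=\sum_{i\le q}\gamma_i$ we obtain
$$\sqrt n\,E_F\|T_n-F\|_\infty\lesssim1+\gamma+n^{-1/8}\gamma^2.$$
For finite $q$, lemma 4.4 and (4) give $\gamma\lesssim\Sigma(\ell_n)\lesssim n^{1/8}$, so the bound is $\lesssim\Sigma(\ell_n)$. For $q=\infty$, $\gamma$ is finite and does not depend on $n$.

It remains to remove $\rho$. We have $P_F(\rho=r,Y=y)=F(y)P(\rho=r,\ y\text{ is the union of a group})$, so the law of $\rho$ given $Y$ does not depend on $F$. Replace $T_n$ by its conditional expectation given $Y_1,\dots,Y_n$. By Jensen's inequality the risk does not increase. □

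### 4.6 Proof of theorem 3.3.

Constants may now depend on the law of $J$, and an interval of level $m$ is a dyadic interval of length $2^{-m}$. We have $B_m=1+\frac12\sum_{l=1}^mb_l$, so $mb_{\lceil m/2\rceil}\lesssim B_m\lesssim mb_m$. This proves that the two series converge together. The divergent case then follows from theorem 3.1.

Assume that $\sum b_m^{-1/2}<\infty$. By monotonicity,

$$b_m\gtrsim m^2,\qquad\sum_{m=1}^L\frac1{\pi_m}\lesssim\frac{2^L}{L^2},\qquad\sum_i2^ib_{2^i}^{-1/2}<\infty .\tag{14}$$

**The NPMLE.** For a dyadic interval $v$ with halves $v_0,v_1$, put $p_v=F(v_0)/F(v)$. Let $N_v$ be the number of observations strictly contained in $v$, and let $\hat p_v$ be the fraction of these contained in $v_0$. Whenever the likelihood is positive it equals
$$\prod_{v:N_v>0}p_v^{N_v\hat p_v}(1-p_v)^{N_v(1-\hat p_v)} .$$
It is maximal exactly when $p_v=\hat p_v$ for all these $v$. If unit mass is split successively in the proportions $\hat p_v$, all of it ends in the minimal observed intervals. Each of those contains a point of the sieve, so the maximum is attained on the sieve. Hence every version of $F_n$ satisfies

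$$F_n(v_0)=\hat p_vF_n(v)\quad\text{whenever }N_v>0.\tag{15}$$

**The efficient influence function.** Let $\mathsf E^F_m$ be conditional expectation under $F$ given the interval of level $m$. For $m\ge1$ put
$$d_{m,t}=(\mathsf E_m^F-\mathsf E^F_{m-1})1_{[0,t]},\qquad g_{m,t}(Y)=1\{J\ge m\}\,d_{m,t}(X)/\pi_m .$$
If $v$ is the interval of level $m-1$ containing $t$, then $d_{m,t}=\kappa(1_{v_0}-p_v1_v)$ for some $\kappa=\kappa_{m,t}\in[0,1]$.

For fixed $t$ the $g_{m,t}$ are orthogonal and have mean zero. They satisfy $|g_{m,t}|\le1/\pi_m$ and $P_Fg_{m,t}^2\le F(v)/(4\pi_m)\le1/b_m$. Moreover $g_{m,t}=A_F(d_{m,t}/\pi_m)$ and $E(g_{m,t}\mid X)=d_{m,t}(X)$. It follows that

$$\tilde I(F,t)=\sum_{m\ge1}g_{m,t},\qquad P_F\tilde I(F,t)^2\le\sum_{m\ge1}1/b_m .\tag{16}$$

This is the usual formula for monotone missing data (Robins, Rotnitzky and Zhao [14]), with infinitely many stages.

**A truncated linear expansion.** Choose $L$ with $2^L\asymp n^{1/2}(\log n)^{1/4}$, and put $\epsilon_m^2=2^m\log n/(n\pi_m)$. Then $\epsilon_{m}^2\le\epsilon_{m+1}^2/2$, and $\epsilon_L^2\asymp(\log n)^{3/2}/b_L\to0$ by (14).

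For an interval $w$ of level $m\le L$, the number of observations contained in $w$ is binomial with mean $n\pi_mF(w)\ge\log n/(2\epsilon_m^2)$. By Chernoff's bound, for large $n$ its relative error exceeds $3\epsilon_m$ with probability at most $2n^{-3/2}$. There are $o(n)$ such intervals, so with probability tending to $1$ none of these bounds is exceeded.

On that event, uniformly over $v$ of level $m-1<L$,
$$\frac{N_v}{n\pi_mF(v)},\quad\frac{\hat p_v}{p_v},\quad\frac{1-\hat p_v}{1-p_v}\quad\text{are all }1+O(\epsilon_m).$$
By (15) and the geometric growth of $\epsilon_m$, we also have $F_n(w)=F(w)(1+O(\epsilon_m))$ for every $w$ of level at most $m$, where $m\le L$. Therefore
$$\int d_{m,t}\,dF_n-P_ng_{m,t}=\kappa(\hat p_v-p_v)\Big(F_n(v)-\frac{N_v}{n\pi_m}\Big)=O(2^{-m}\epsilon_m^2)=O\Big(\frac{\log n}{n\pi_m}\Big).$$
By (14), the sum of these errors over $m\le L$ is $O(2^L\log n/(nL^2))=o(n^{-1/2})$.

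The function $1_{[0,t]}-F(t)-\sum_{m\le L}d_{m,t}$ is bounded by $1$ and vanishes outside one interval of level $L$. Its $F_n$-integral is thus $O(2^{-L})=o(n^{-1/2})$. We conclude that

$$\sup_t\Big|\sqrt n(F_n-F)(t)-\mathbb G_n\sum_{m\le L}g_{m,t}\Big|\to0\quad\text{in probability.}\tag{17}$$

For fixed $t$, (16) and (17) give asymptotic linearity with influence function $\tilde I(F,t)$.

**Tightness.** For $2^i<L$, consider the sum of the $g_{m,t}$ over $2^i<m\le\min(2^{i+1},L)$. On each closed interval of level $2^{i+1}$ it is an affine function of $F(t)$, so only $2^{2^{i+1}}+1$ values of $t$ matter. Its second moment is $\lesssim2^i/b_{2^i}$, and it is bounded by the corresponding sum of the $1/\pi_m$. By (7) and (14),
$$E\sup_t\Big|\mathbb G_n\sum_{2^j<m\le L}g_{m,t}\Big|\lesssim\sum_{i\ge j}2^ib_{2^i}^{-1/2}+\frac{L}{\sqrt n}\cdot\frac{2^L}{L^2}.$$
The last term tends to $0$ as $n\to\infty$, and the first tends to $0$ as $j\to\infty$. For fixed $j$, the process $\mathbb G_n\sum_{m\le2^j}g_{m,t}$ is a linear combination of finitely many fixed continuous functions of $t$, with asymptotically normal coefficients. So the process in (17) is asymptotically tight. Its marginals converge, and hence it converges weakly. □

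## 5 Examples.

In each example we compute $B_m$ and read off the result. Statements about $R_n(H)$ are for large $n$.

**Example 5.1 Sets bounded away from zero.**

Suppose that $|Y|\ge\delta$, with $0<\delta\le1/2$. This keeps the second half of assumption 1 of [11] and removes all complete observations. Here $S=\delta$, so $B_m^{-1/2}=\max(2^{-m/2},\sqrt\delta)$.

**Result 5.1** *With constants depending only on $k$,*
$$R_n(H)\asymp\frac{1+\sqrt\delta\,(\log n)^{k+1/2}}{\sqrt n}.$$

**Example 5.2 Rare complete observations.**

Suppose that $|Y|\ge\delta$ except with $P_\lambda$-probability at most $\epsilon$, where $\delta,\epsilon\in(0,1/2]$. The exceptional observations may be complete. Take $S=0$ with probability $\epsilon$ and $S=\delta$ otherwise. For fixed $\delta$ we have $B_m\asymp1+\epsilon2^m$.

**Result 5.2** *With constants depending only on $k$ and $\delta$,*
$$R_n(H)\asymp n^{-1/2}\min\{\log n,\log(1/\epsilon)\}^{k+1/2}.$$
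*The limit process of any estimator regular at some $F\in\mathcal F$ has supremum norm $\gtrsim(\log1/\epsilon)^{k+1/2}$ with probability bounded away from zero.*

In particular this applies to the NPMLE wherever the theorems of [11] show it to be efficient for the distribution function.

**Example 5.3 The boundary.**

Suppose that $H(s)$ is of order $s(\log1/s)^a$ as $s\downarrow0$, with $a>-1$. Then $B_m=1+\int_1^{2^m}H(1/x)\,dx$ is of order $m^{a+1}$.

**Result 5.3** *The order of $\sqrt n\,R_n(H)$ is $(\log n)^{k-a/2}$ if $a<2k$, $\log\log n$ if $a=2k$, and $1$ if $a>2k$.*

**Example 5.4 Rounding.**

In the rounding model, suppose that $P(J\ge m)=m^a2^{-m}$ for large $m$, so that $b_m=m^a$. Note that the derivation of (16) used only $\sum1/b_m<\infty$.

**Result 5.4** *Let $F\in\mathcal F$. If $a>2$, the sieved NPMLE is efficient as a process, although its influence functions have no integrable envelope. If $1<a\le2$, the variance bounds for $F(t)$ are finite and bounded in $t$, but no estimator of the whole function is regular.*

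## Appendix A: Allocation of sizes to resolutions.

We prove lemma 4.4. Put $C_i=E[2^{\min(J,2^i)}-1]$. Then $C_i+1\ge B_{2^i}/2$ and $C_i\ge P(J\ge1)=H(1/2)$, so $C_i\gtrsim B_{2^i}$. Define
$$c_i=\tfrac12\inf_{i\le l\le q}2^{i-l}C_l,$$
where $l$ is finite. Then $\sum_{j\le i}c_j\le C_i$. Bounding a supremum by a sum,
$$\sum_{i\le q}2^{i(k+1/2)}c_i^{-1/2}\le\sqrt2\sum_{l\le q}2^{l/2}C_l^{-1/2}\sum_{i\le l}2^{ik}\lesssim\sum_{l\le q}a_l .$$
It therefore suffices to arrange that $D_i\ge c_i/4$ for all $i\le q$.

Realize $J$ on an atomless probability space, and put $\mu(\Omega')=E[2^J-1;\Omega']$ for events $\Omega'\subset\{J<\infty\}$. We have
$$C_i\le\mu(J\le2^{i+1})+(2^{2^i}-1)P(J>2^{i+1}).$$
Say that $i$ is of the first kind if the first term is at least $C_i/2$. Otherwise the second term is at least $C_i/2$, and we say that $i$ is of the second kind. We choose $\iota$ by one of two rules, according to an independent fair coin.

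For the first rule, go through the indices of the first kind in increasing order and select disjoint events $\Omega_i\subset\{J\le2^{i+1}\}$ with $\mu(\Omega_i)=c_i/2$. This is possible because $\mu$ is atomless and $\mu(J\le2^{i+1})\ge\sum_{j\le i}c_j/2$. Put $\iota=i$ on $\Omega_i$ and $\iota=0$ elsewhere. This gives $D_i\ge c_i/4$ for indices of the first kind.

For the second rule, take $\iota$ independent of $J$ with $P(\iota=i)\ge2^{-i-1}$ for all $i\le q$. For an index of the second kind this gives
$$D_i\ge\tfrac12\,2^{-i-1}(2^{2^i}+1)(2^{2^i}-1)P(J>2^{i+1})\ge C_i/4\ge c_i/4,$$
since $2^{2^i}\ge2^{i+1}$. □

## Appendix B: Failure of the Donsker class condition.

We prove theorem 3.4. The argument is a direct form of the fact that integral operators map order-bounded sets to equimeasurable sets; see Schachermayer [16].

Let $\Phi$ be the supremum of $|\tilde I(F,t)|$ over rational $t$, and suppose that $P_F\Phi<\infty$. Then also $P_\lambda\Phi<\infty$. Put $\Gamma(dy)=|y|^{-1}P_\lambda(dy)$ on $\{|y|>0\}$. By the hypotheses, (5) and (6), there is a set $V$ of positive measure such that
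$$\int1_y(x)\,\tilde I(F,t)(y)\,\Gamma(dy)=1\{x\le t\}-F(t)$$
for all $x\in V$ and all rational $t$.

Let $x^\epsilon=x+(\epsilon,0,\dots,0)$ with $\epsilon>0$. If $x$ and $x^\epsilon$ both lie in $V$, choose $t=(s,1,\dots,1)$ with $s$ rational and $x_1<s<x_1+\epsilon$. Subtracting the two identities gives
$$1\le\int|1_y(x)-1_y(x^\epsilon)|\,\Phi(y)\,\Gamma(dy).$$
Integration over $x$ yields
$$\lambda\{x\in V:x^\epsilon\in V\}\le\int\Big(\int_{\mathbb R^k}|1_y(x)-1_y(x^\epsilon)|\,dx\Big)\Phi(y)\,\Gamma(dy).$$

Let $\epsilon\downarrow0$. By continuity of translation in $L^1$, the left side tends to $|V|>0$ and the inner integral tends to $0$ for each $y$. The inner integral is at most $2|y|$, and $\int|y|\Phi\,d\Gamma\le P_\lambda\Phi<\infty$. So the right side tends to $0$ by dominated convergence, which is a contradiction.

Finally, the envelope of a Donsker class of mean zero functions has tail probabilities $o(x^{-2})$ ([18], corollary 2.3.13), and is therefore integrable. So the class is not Donsker. □
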